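\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}

\def\T{\mathrm{\scriptscriptstyle T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Sh{\widehat{\bm{\Sigma}}}
\def\sg{\bm{\varsigma}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE The Worst-case Threshold for Lasso Sign Recovery\\
on Markov-dependent Standard Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Guo and Jiang analyzed $\ell_1$-regularized Huber regression along a Markov chain with spectral gap $1-\gamma$. They conjectured that discounting the sample size by $(1-\gamma)/(1+\gamma)$ is the exact price of dependence in high-dimensional regression. We test this on a problem whose constant is known for independent data: recovering the signs of $s$ strong coefficients among $d$, with $N(\bm 0,\bm I_d)$ covariates. For each fixed $\gamma\in(0,1)$ we find the sample size threshold in the worst case over stationary chains, including its constant. The result covers the Lasso and Huber regression with a large robustification parameter. The conjectured factor is exact when $s$ lies between explicit multiples of $\log d$ and $\log^2 d$. For $s\ll\log d$ the threshold is $4\sqrt{s}\log^{3/2}d/\{3\sqrt\pi\log(1/\gamma)\}$, and for $s\gg\log^2d$ it is $2\gamma s^{3/2}/(1-\gamma^2)$. Thus no discount depending only on $\gamma$ is valid in general. The order $s^{3/2}$ is necessary even for a Gaussian vector autoregression.
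\end{abstract}

\section{Introduction}

Many high-dimensional datasets in economics, finance and neuroscience are recorded over time, while most theory for sparse regression concerns independent observations. A convenient way to connect the two is to count $n$ dependent observations as a smaller number of independent ones. It is therefore useful to know when such a conversion is valid, and what the conversion factor is.

For independent data, one of the most precise results concerns variable selection by the Lasso \citep{tib}. Recovery of the signs of the coefficients is governed by the irrepresentable condition \citep{zy}. For $d$ standard Gaussian covariates and $s$ sufficiently strong coefficients, \citet{wain} proved that it has a sharp threshold at $n=2s\log(d-s)$. For heavy-tailed errors, \citet{szf} proposed Adaptive Huber Regression (AHR), which replaces the squared loss by a Huber loss with a diverging robustification parameter.

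For dependent data, many sufficient conditions are available. \citet{bm} showed that on stable Gaussian processes the Lasso estimates the coefficients from order $s\log d$ observations. \citet{wlt} and \citet{bgs} treated mixing processes with heavier tails, and \citet{mm} proved selection consistency of the adaptive Lasso. These results do not locate a threshold.

\citet{fgj} studied AHR when the covariates are functions of a Markov chain with spectral gap $1-\gamma$ and have an envelope with bounded fourth moment. Their bounds are those of the independent case with $n$ multiplied by $(1-\gamma)/(1+\gamma)$. They conjectured that this factor is the sharp one for carrying high-dimensional regression theory over to Markov data. When the errors are conditionally centered, the error rate of least squares eventually needs no discount \citep{nagaraj,zt}. The natural place to test the conjecture is thus the sample size at which a method begins to work.

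This paper finds the Markov counterpart of Wainwright's threshold. We fix $\gamma\in(0,1)$, keep the standard Gaussian covariates and the strong signal, and take the worst case over chains. For the Lasso, and for AHR with a large robustification parameter, the threshold satisfies
\begin{equation}\label{regimes}
n^\star\sim
\begin{cases}
\dfrac{4}{3\sqrt\pi\,\log(1/\gamma)}\,\sqrt s\,\log^{3/2}d & \text{if } s\ll\log d,\\[2ex]
\dfrac{1+\gamma}{1-\gamma}\cdot 2s\log d & \text{if }\log d\ll s\ll\log^2d,\\[2ex]
\dfrac{2\gamma}{1-\gamma^2}\,s^{3/2} & \text{if } s\gg\log^2d.
\end{cases}
\end{equation}
Theorem \ref{thm1} also covers both crossovers. The conjecture is exactly right in the middle regime. In the other two it fails by an unbounded factor, however small $\gamma$ is. For example, if $d=2s$, independent data need order $s\log s$ observations, whereas a Gaussian vector autoregression with the same marginal law can need order $s^{3/2}$. We also show that estimation itself can fail. With $s=1$ and $\log d\asymp n^{3/4}$, there is a chain on which AHR sets the active coefficient to zero for all tuning parameters.

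The two extra regimes have different causes. In the first, one of the many inactive covariates makes an excursion of height about $\sqrt{\log d}$ and duration about $\log d$. It is known that unbounded functions acquire heavier tails when summed along a chain \citep{ab}, and that spiky columns obstruct $\ell_1$ minimization for independent heavy-tailed designs \citep{lm}. We identify the worst excursion that the spectral gap permits, and show that its cost adds to that of a Gaussian fluctuation. The resulting variational formula resembles the one for independent stretched-exponential sums \citep{nag69}. In the third regime, the regression of an inactive covariate on the active ones has a bias of order $s/n$. \citet{ms} found a bias of this kind for least squares with many weakly exogenous regressors. The irrepresentable condition multiplies it by $\sqrt s$. We determine its largest possible size, uniformly over the inactive covariates.

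Section \ref{sec2} sets up the model, and Section \ref{sec3} states the theorems. Section \ref{sec4} derives the main theorem from three propositions. The remaining proofs are in Section \ref{sec5}, and Section \ref{sec6} discusses the scope of the results.

\section{Model and Methodology}\label{sec2}

We observe
$$y_i=\bm x_i^\T\bm\beta^\star+\varepsilon_i,\qquad \bm x_i=\bm f(Z_i)\in\R^d,\qquad i=1,\dots,n,$$
where $\{Z_i\}$ is a stationary Markov chain on a general state space. The support $S$ of $\bm\beta^\star$ has exactly $s$ elements, with $1\le s<d$. The design matrix $\bm X$ has rows $\bm x_i^\T$ and columns $\bm X_j$, and $\Sh=\bm X^\T\bm X/n$.

Let $\psi_\tau(r)=\max\{-\tau,\min\{r,\tau\}\}$, and let $h_\tau(r)=\int_0^r\psi_\tau$ be the Huber loss. An AHR estimator is any minimizer of
\begin{equation}\label{ahr}
\frac1n\sum_{i=1}^nh_\tau(y_i-\bm x_i^\T\bm\beta)+\lambda\|\bm\beta\|_1,\qquad \tau\in(0,\infty],\quad\lambda>0.
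\end{equation}
The case $\tau=\infty$ is the Lasso. We say that $\widehat{\bm\beta}$ \emph{has the correct signs} if $\sign(\widehat{\bm\beta})=\sign(\bm\beta^\star)$, where $\sign(0)=0$.

Limits are taken as $n\to\infty$. The numbers $\gamma$ and $\delta$ below are fixed, and everything else, including the chain, may depend on $n$. We abbreviate ``with probability tending to one'' by w.h.p. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the chain.

\section{Assumptions and Theorems}\label{sec3}

Let $L_2$ be the space of functions that are square integrable under the invariant law. Let $P$ be the Markov operator on $L_2$, and let $\Pi$ be the projection onto constants.

\begin{assumption}[Spectral gap]\label{a1}
The chain is stationary and $\|P-\Pi\|\le\gamma$, where $\gamma\in(0,1)$.
\end{assumption}

\begin{assumption}[Standard Gaussian covariates]\label{a2}
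Each $\bm x_i$ has law $N(\bm0,\bm I_d)$.
\end{assumption}

\begin{assumption}[Errors with $1+\delta$ moments]\label{a3}
Given the chain, the errors are independent, have mean zero, and have absolute moments of order $1+\delta$ at most $\sigma^{1+\delta}$. Here $0<\delta\le1$ and $\sigma\ge0$.
\end{assumption}

Assumptions \ref{a1} and \ref{a3} follow \citet{fgj}. In particular, the chain need not be reversible. Assumption \ref{a2} replaces their envelope and restricted eigenvalue conditions. It does not require the rows to be jointly Gaussian.

The last assumption says that the penalty dominates the noise and the signal dominates the penalty. Throughout, $L=\log d$.

\begin{assumption}[Tuning and signal strength]\label{a4}
We have $\tau\ge n^{1/5}\sqrt s\,\lambda$, and
$$\sigma n^{1/(1+\delta)}=o(\tau),\qquad
\sigma\sqrt{sL}\,(L/n)^{\delta/(1+\delta)}=o(\lambda),\qquad
\lambda\log n=o\Big(\min_{j\in S}|\beta_j^\star|\Big).$$
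The value $\tau=\infty$ is allowed.
\end{assumption}

Define
$$\kappa=\frac{1+\gamma}{1-\gamma},\qquad \nu=\frac{2\gamma}{1-\gamma^2},\qquad \mu=\log\frac1\gamma,\qquad b=\frac4{3\sqrt\pi\,\mu},$$
and
\begin{equation}\label{theta}
\Psi=\max_{0\le t\le L}\Big\{\sqrt{2\kappa n(L-t)}+b\,t^{3/2}\Big\},\qquad
\Theta=\frac{\sqrt s}{n}\max\{\Psi,\ \nu s\}.
\end{equation}

\begin{theorem}\label{thm1}
Suppose that $\Theta\to\vartheta\in(0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item If $\vartheta<1$ and Assumptions \ref{a1}--\ref{a4} hold, then w.h.p.\ \eqref{ahr} has a unique minimizer, and it has the correct signs.
\item If $\vartheta>1$, there is a design satisfying Assumptions \ref{a1}--\ref{a2}, depending on $\bm\beta^\star$ only through its signs, with the following properties. Under Assumptions \ref{a3}--\ref{a4}, w.h.p.\ no minimizer of \eqref{ahr} has the correct signs. If the errors are zero, then w.h.p.\ this failure occurs simultaneously for all $\lambda>0$ and all $\tau\ge n^{1/5}\sqrt s\,\lambda$, whatever the signal strength.
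\item If $s/L^2\to\infty$ and $\vartheta>\gamma+1/\gamma$, the design in (b) can be taken to be a Gaussian vector autoregression of order one.
\end{enumerate}
\end{theorem}

The quantity $\Theta$ is decreasing in $n$, and the threshold $n^\star$ is the solution of $\Theta=1$. Comparing the terms in \eqref{theta} gives \eqref{regimes}. Taking $t=0$ shows that $n^\star\ge2\kappa sL$. Equality, which is the conjectured rule, holds if and only if
\begin{equation}\label{window}
\frac{3}{4\pi\kappa^2\mu^2}\,\log d\ \le\ s\ \le\ \frac{(1+\gamma)^4}{\gamma^2}\,\log^2d .
\end{equation}
To see this, put $n=2\kappa sL$ and $t=(1-y^2)L$. The maximum in $\Psi$ is attained at $t=0$ exactly when
$$2\kappa\sqrt{s/L}\ge b\max_{0\le y\le1}(1-y)^{1/2}(1+y)^{3/2}=3\sqrt3\,b/4.$$
This is the left inequality in \eqref{window}. The right one is $\nu s^{3/2}\le2\kappa sL$.

The hypothesis of Theorem \ref{thm1} implies
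\begin{equation}\label{scale}
n\asymp\sqrt s\,L^{3/2}+sL+s^{3/2},\qquad\text{hence}\qquad \sqrt n\lesssim s+L\lesssim n^{2/3},\quad\log n\lesssim L .
\end{equation}
The tuning of \citet{fgj} has $\tau/\lambda\asymp n/L\gtrsim n^{1/4}\sqrt s$, so the noiseless statement in (b) applies to it. Part (a) asks for a larger $\tau$ than theirs, and its proof shows that AHR then coincides with the Lasso w.h.p.

The second theorem concerns estimation. It places no restriction on the tuning or on the errors.

\begin{theorem}\label{thm2}
There is $c_\gamma>0$ with the following property. If $s\le n$ and $n\sqrt{\log n}\le c_\gamma\log^{3/2}d$, then for any support $S$ of size $s$ there is a design satisfying Assumptions \ref{a1}--\ref{a2} on which, w.h.p., every minimizer of \eqref{ahr} vanishes on $S$. This holds simultaneously for all response vectors, all $\tau$ and all $\lambda$.
\end{theorem}

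For $s=1$ and $\log d\asymp n^{3/4}$, the sample size condition $s\sqrt{\kappa\log d/n}\to0$ of \citet{fgj} holds, and yet the estimation error is at least $\|\bm\beta^\star\|_2$. Their envelope condition therefore cannot be replaced by Gaussianity. This does not contradict their theorem, since the fourth moment of a Gaussian envelope grows like $\log^2d$.

\section{Proof of Theorem \ref{thm1}}\label{sec4}

Let $\sg=\sign(\bm\beta^\star_S)$, $\bm e=\sg/\sqrt s$ and $w_i=\bm x_{iS}^\T\bm e$. For $j\notin S$ put
$$R_j=\Sh_{jS}\Sh_{SS}^{-1}\sg,\qquad W_j=\sum_{i=1}^nx_{ij}w_i .$$
Sign recovery depends on whether $\max_{j\notin S}|R_j|$ is below one. Replacing $\Sh_{SS}$ by the identity turns $R_j$ into $\sqrt sW_j/n$. Proposition \ref{p1} bounds this term, Proposition \ref{p2} identifies the correction, and Proposition \ref{p3} shows that the resulting bound is attained. All three are stated under the hypothesis $\Theta\to\vartheta\in(0,\infty)$.

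\begin{proposition}\label{p1}
Under Assumptions \ref{a1}--\ref{a2}, $\max_{j\notin S}|W_j|\le(1+o_p(1))\Psi$.
\end{proposition}

\begin{proposition}\label{p2}
Under Assumptions \ref{a1}--\ref{a2}, there are non-random numbers $c_j$ such that $\sum_{j\notin S}c_j^2\le\nu^2+o(1)$ and
\begin{equation}\label{expand}
\max_{j\notin S}\Big|R_j-\frac{\sqrt s}nW_j+\frac{s^{3/2}}nc_j\Big|=o_p(1).
\end{equation}
Moreover,
\begin{equation}\label{side}
\begin{aligned}
\|\Sh_{SS}-\bm I\|&=o_p(1),&\qquad \max_{j\notin S}\|\Sh_{jS}\|_2&=O_p(1),\\
\|\Sh_{SS}^{-1}\sg\|_\infty&=O_p(\log n),& \|\bm X_S\Sh_{SS}^{-1}\sg\|_\infty&=O_p(n^{1/6}\sqrt s).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proposition}\label{p3}
There is a design satisfying Assumptions \ref{a1}--\ref{a2} with $\max_{j\notin S}|R_j|\ge\Theta-o_p(1)$. If $s/L^2\to\infty$, there is a Gaussian vector autoregression of order one satisfying them with $\max_{j\notin S}|R_j|\ge\Theta/(\gamma+1/\gamma)-o_p(1)$.
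\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $\epsilon>0$. Only $O(1)$ indices have $|c_j|>\epsilon$. Since $\E W_j^2\le\kappa n$, these indices satisfy $|R_j|\le\nu s^{3/2}/n+o_p(1)$. The others satisfy $|R_j|\le\sqrt s\,\Psi/n+C\epsilon+o_p(1)$ uniformly. As $\epsilon$ is arbitrary,
\begin{equation}\label{upper}
\max_{j\notin S}|R_j|\le\Theta+o_p(1).
\end{equation}

We now use the primal--dual witness method of \citet{wain}. Define $\widetilde{\bm\beta}$, supported on $S$, by
$$\widetilde{\bm\beta}_S=\bm\beta^\star_S+\Sh_{SS}^{-1}(\bm X_S^\T\bm\varepsilon/n-\lambda\sg).$$
Its residual vector is $\bm r=\bm\varepsilon^\perp+\lambda\bm X_S\Sh_{SS}^{-1}\sg$, where $\bm\varepsilon^\perp$ is the component of $\bm\varepsilon$ orthogonal to the columns of $\bm X_S$.

Condition on the chain and split each error at the level $\tau_0=\sigma(n/L)^{1/(1+\delta)}$. Apply Bernstein's inequality to the bounded parts and a first moment bound to the rest. This gives
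$$\E\big(\|\bm X^\T\bm\varepsilon\|_\infty\mid Z\big)\le C\tau_0L\max_{i,j}|x_{ij}|.$$
Since $\max_{i,j}|x_{ij}|=O_p(\sqrt L)$, Assumption \ref{a4} yields $\sqrt s\,\|\bm X^\T\bm\varepsilon\|_\infty/n=o_p(\lambda)$. Also $\|\bm\varepsilon^\perp\|_\infty\le\|\bm\varepsilon\|_2\le\|\bm\varepsilon\|_{1+\delta}=o_p(\tau)$. By \eqref{side}, w.h.p.\ $\widetilde{\bm\beta}$ has the correct signs and
\begin{equation}\label{witness}
\|\bm r\|_\infty<\tau,\qquad \bm X_S^\T\bm r=n\lambda\sg,\qquad
\max_{j\notin S}\Big|\frac{\bm X_j^\T\bm r}{n\lambda}-R_j\Big|=o_p(1).
\end{equation}

Write $\bm\psi(\bm\beta)=\psi_\tau(\bm y-\bm X\bm\beta)$, so that $\bm\psi(\widetilde{\bm\beta})=\bm r$. A vector $\bm\beta$ minimizes \eqref{ahr} if and only if $\bm X^\T\bm\psi(\bm\beta)\in n\lambda\,\partial\|\bm\beta\|_1$. Because $\psi_\tau$ is non-decreasing and $1$-Lipschitz,
\begin{equation}\label{firm}
\|\bm\psi(\bm\beta)-\bm\psi(\bm\beta')\|_2^2\le\big\langle\bm X^\T\{\bm\psi(\bm\beta)-\bm\psi(\bm\beta')\},\ \bm\beta'-\bm\beta\big\rangle .
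\end{equation}

If $\vartheta<1$, then \eqref{upper} and \eqref{witness} show that $\widetilde{\bm\beta}$ is a minimizer and that $|\bm X_j^\T\bm r|<n\lambda$ for $j\notin S$. By \eqref{firm} and monotonicity of the subdifferential, every minimizer has $\bm\psi=\bm r$. It is therefore supported on $S$ and has residual $\bm r$, so it equals $\widetilde{\bm\beta}$. This proves (a).

For (b) and (c), take the designs of Proposition \ref{p3}. A minimizer $\widehat{\bm\beta}$ with the correct signs is supported on $S$ and has $\bm X_S^\T\bm\psi(\widehat{\bm\beta})=n\lambda\sg$. Then \eqref{firm} gives $\bm\psi(\widehat{\bm\beta})=\bm r$, so $\|\bm X^\T\bm r\|_\infty\le n\lambda$. W.h.p.\ this contradicts \eqref{witness} and Proposition \ref{p3}. If $\bm\varepsilon=\bm0$, the argument needs only $\max_j|R_j|>1$ and $\|\bm X_S\Sh_{SS}^{-1}\sg\|_\infty<n^{1/5}\sqrt s$. These events do not involve $\tau$, $\lambda$ or the signal strength.
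\end{proof}

\section{Other Technical Proofs}\label{sec5}

Without a time index, $x_j$, $\bm x_S$ and $w$ denote functions of the state. For such functions, $\E$ and $\|\cdot\|_{L_2}$ refer to the invariant law. When convenient, we extend the chain in a stationary way to times $i\le0$. Put $Q=P-\Pi$, and for centered $f,g$ define the long-run covariance
$$\Gamma(f,g)=\E(fg)+\sum_{k\ge1}\big\{\E(fQ^kg)+\E(gQ^kf)\big\}.$$
This form is bilinear, also for complex functions. For vector-valued functions we sum it over coordinates. For real $f$,
\begin{equation}\label{gamma}
\kappa^{-1}\|f\|_{L_2}^2\le\Gamma(f,f)\le\kappa\|f\|_{L_2}^2 .
\end{equation}
The upper bound is a geometric series. For the lower bound write $f=(I-Q)u$. Then $\Gamma(f,f)=\|u\|_{L_2}^2-\|Qu\|_{L_2}^2\ge(1-\gamma^2)\|u\|_{L_2}^2$, while $\|f\|_{L_2}\le(1+\gamma)\|u\|_{L_2}$.

\subsection{Proof of Proposition \ref{p1}}

We use two lemmas, whose proofs follow that of the proposition. The first is a uniform version of the spectral method of \citet{nag57}; see also \citet{lez} and \citet{jsf}. A function inside a product of operators acts by multiplication.

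\begin{lemma}\label{l1}
Under Assumption \ref{a1} there is $\eta_0=\eta_0(\gamma)>0$ such that, for every centered complex function $h$ with $|h|\le\eta\le\eta_0$ and every $k\ge0$,
$$\|(Pe^h)^k\|\le C\exp\Big\{\frac k2\operatorname{Re}\Gamma(h,h)+Ck\eta\|h\|_{L_2}^2\Big\}.$$
\end{lemma}

Since $\E\exp\{\sum_{i\le k}h(Z_i)\}=\E\{(Pe^h)^k1\}$, Chernoff's method gives a Bernstein inequality. For real centered $h$ with $|h|\le H$, and for $y>0$,
\begin{equation}\label{bern}
\P\Big(\Big|\sum_{i\le k}h(Z_i)\Big|>C\big\{\|h\|_{L_2}\sqrt{ky}+Hy\big\}\Big)\le Ce^{-y}.
\end{equation}

Set $D=\lceil\log^3n\rceil$, $u_0=\lceil\log^4n\rceil$ and $T=\sqrt{2u_0}$. For $j\notin S$ write $x_j=x_j'+x_j''$ with $x_j'=x_j1\{|x_j|\le T\}$, and let
$$M_j=\sum_{i=1}^nx_{ij}'w_i1\{|w_i|\le\log n\}.$$
We measure the excursions of column $j$ by a single number $t_j$. Call a pair of integers $u\ge u_0$, $m\ge1$ \emph{realized} if $x_{ij}^2\ge2u$ at $m$ times in $\{1,\dots,n\}$ that are at mutual distance at least $D$. Let $t_j$ be the largest value of $u+(m-1)\mu D$ over realized pairs, with $t_j=0$ if there is none.

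\begin{lemma}\label{l2}
Fix $\epsilon\in(0,1/3)$. For large $n$, all $j\notin S$, all $t\ge0$ and all $0\le y\le3L$,
$$\P\big(t_j\ge t,\ M_j^2\ge2\kappa ny\big)\le Ce^{-(1-\epsilon)(t+y)}.$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $N=\lceil(1+3\epsilon)L\rceil$. If $t_j+M_j^2/(2\kappa n)\ge N+1$, the event of Lemma \ref{l2} occurs with $(t,y)=(k,N-k)$ for some $k\in\{0,\dots,N\}$. This has probability $o(1/d)$. Hence
\begin{equation}\label{budget}
\max_{j\notin S}\Big\{t_j+\frac{M_j^2}{2\kappa n}\Big\}\le(1+o_p(1))L .
\end{equation}

For $r\ge0$ let $J_j(r)=\{i:|x_{ij}''|>r\}$. If this set is non-empty, cover it greedily from the left by $m$ intervals of $D$ consecutive times. Their left endpoints realize $(u,m)$ with $u=\lfloor\max\{r,T\}^2/2\rfloor$. Therefore $r^2/2\le t_j+1$ and
\begin{equation}\label{cover}
mD\le\frac{t_j+1-r^2/2}{\mu}+D .
\end{equation}
We shift the last interval into $\{1,\dots,n\}$ if necessary.

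W.h.p.\ $\max_i|w_i|\le\log n$. By \eqref{bern} with $y=2\log n$, w.h.p.\ the sum of $|w_i|$ over every interval of $D$ times is at most $(\sqrt{2/\pi}+o(1))D$. On these events, for all $j\notin S$,
\begin{align*}
\sum_i|x_{ij}''w_i|=\int_0^\infty\sum_{i\in J_j(r)}|w_i|\,dr
&\le\big(\sqrt{2/\pi}+o(1)\big)\int_0^{\sqrt{2(t_j+1)}}\Big(\frac{t_j+1-r^2/2}\mu+D\Big)dr\\
&\le(1+o(1))\,b\,(t_j+1)^{3/2}+CD\sqrt{t_j+1}.
\end{align*}
Add $|M_j|$ and use \eqref{budget}. We have $D\sqrt L=o(\Psi)$, and replacing $L$ by $(1+\epsilon)L$ multiplies $\Psi$ by at most $(1+\epsilon)^{3/2}$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Let $K=Pe^h$ and $\epsilon_0=(1-\gamma)/3$. Outside the open discs $\{|\zeta-1|<\epsilon_0\}$ and $\{|\zeta|<\gamma+\epsilon_0\}$, the resolvent of $P$ has norm at most $1/\epsilon_0$. We have $\|K-P\|\le2\eta$. For small $\eta_0$, every operator on the segment from $P$ to $K$ thus has resolvent bounded by $2/\epsilon_0$ there. By continuity of the Riesz projections, $K$ has a single, simple eigenvalue $z$ in the first disc. Contour integration gives
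$$\|K^k\|\le C|z|^k+C(\gamma+\epsilon_0)^k\le C|z|^k.$$
Since $\|Qe^h\|<|z|$, the eigenfunction has non-zero mean. Write it as $1+\phi$ with $\phi$ centered. Then
$$\phi=(z-Qe^h)^{-1}Q(e^h-1),\qquad z=\E e^h+\E\{(e^h-1)\phi\}.$$
These identities first give $\|\phi\|_{L_2}\le C\|h\|_{L_2}$ and $|z-1|\le C\|h\|_{L_2}^2$. They then give $\phi=(I-Q)^{-1}Qh+O(\eta\|h\|_{L_2})$ in $L_2$, and $z=1+\Gamma(h,h)/2+O(\eta\|h\|_{L_2}^2)$. Finally, $|z|\le\exp\{\operatorname{Re}(z-1)+|z-1|^2\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $h=\theta x_j'w1\{|w|\le\log n\}$ with $\theta=\pm\sqrt{2y/(\kappa n)}$. This function is centered, $\|h\|_{L_2}\le|\theta|$, and $|h|\le\eta:=C\sqrt{L/n}\,\log^3n\to0$. By Lemma \ref{l1}, $K=Pe^h$ satisfies $\|K^k\|\le C\Lambda^k$, where $\Lambda\ge1$ and $\Lambda^n=e^{(1+o(1))y}$. On non-negative functions we also have $K^k\le e^{k\eta}P^k$.

Fix $u\ge u_0$. The set $A=\{x_j^2\ge2u\}$ has probability at most $e^{-u}$. With $k_0=\lceil u/(2\mu)\rceil$, the decomposition $P^k=\Pi+Q^k$ gives
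$$\|1_AP^k1_A\|\le e^{-u}+e^{-\mu k},\qquad \|1_AP^{k_0}\|\le2e^{-u/2},\qquad \|P^{k_0}1_A\|\le2e^{-u/2}.$$
Put $a=1-\epsilon/2$, and take $n$ so large that $\eta\le\epsilon\mu/2$ and $u_0\ge\mu D$. We claim that
\begin{equation}\label{pieces}
\begin{gathered}
\|1_AK^k1_A\|\le C\Lambda^ke^{-a\mu D}\quad(k\ge D),\\
\|1_AK^k1\|_{L_2}+\|1_A(K^k)^*1\|_{L_2}\le C\Lambda^ke^{-au/2}\quad(k\ge0).
\end{gathered}
\end{equation}
For $k\le2k_0$, the first norm is at most $e^{k\eta}(e^{-u}+e^{-\mu k})$. For $k>2k_0$, replace the first and last $k_0$ factors $K$ by $e^\eta P$. This gives the bound $4e^{2k_0\eta-u}\,C\Lambda^k$. In both cases the first line follows, since $e^{2k_0\eta}\le Ce^{\epsilon u/2}$. For the second line, if $k\le k_0$ then $K^k1$ and $(K^k)^*1$ are pointwise at most $e^{k_0\eta}$. If $k>k_0$, replace the $k_0$ factors next to $1_A$ in the same way.

For times $i_1<\dots<i_m$ at mutual distance at least $D$, \eqref{pieces} gives
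\begin{align*}
\E\Big\{e^{\theta M_j}\prod_{l=1}^m1_A(Z_{i_l})\Big\}
&=\big\langle1,K^{i_1}1_AK^{i_2-i_1}1_A\cdots1_AK^{n-i_m}1\big\rangle\\
&\le C^{m+1}\Lambda^ne^{-a\{u+(m-1)\mu D\}}.
\end{align*}
There are at most $n^m$ choices of times. Since $u_0$ and $D$ are much larger than $\log n$,
$$\sum_{u\ge u_0}\sum_{m\ge1}C^{m+1}n^me^{-(\epsilon/2)\{u+(m-1)\mu D\}}=o(1).$$
Summing over the pairs with $u+(m-1)\mu D\ge t$, we obtain
$$\E\big(e^{\theta M_j}1\{t_j\ge t\}\big)\le C\Lambda^ne^{-(1-\epsilon)t}$$
for $t>0$. For $t=0$ this is Lemma \ref{l1}. As $|\theta|\sqrt{2\kappa ny}=2y$, Markov's inequality for both signs of $\theta$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p2}}

Let $\bar s=s+\log n$. Choose a constant $C_0$ such that the set of states
$$G=\{\|\bm x_S\|_2^2\le C_0\bar s,\ |w|\le\log n\}$$
has probability at least $1-n^{-10}$ for large $n$. W.h.p.\ all of $Z_1,\dots,Z_n$ lie in $G$. We again state two lemmas first.

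\begin{lemma}\label{l3}
W.h.p., for every interval $J\subset\{1,\dots,n\}$,
$$\Big\|\sum_{i\in J}(\bm x_{iS}\bm x_{iS}^\T-\bm I)\Big\|\le C\big(\sqrt{\bar s|J|}\,\log n+\bar s\log^2n\big).$$
\end{lemma}

\begin{lemma}\label{l4}
Suppose $s\ge L^{4/3}$, and fix $C_1,\epsilon>0$. Let $\bm F$ be a centered $\R^s$-valued function with $\|\bm F\|_2\le H:=C_1\sqrt s\log^3n$ pointwise. Assume $\|\bm u^\T\bm F\|_{L_q}\le C_1q\|\bm u\|_2$ for all $\bm u\in\R^s$ and $q\ge2$. For large $n$, uniformly in $\bm F$,
$$\P\Big(\Big|\,\Big\|\sum_{i=1}^n\bm F(Z_i)\Big\|_2^2-n\Gamma(\bm F,\bm F)\Big|>\epsilon ns\Big)\le d^{-2}.$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p2}]
Write $\bm\Delta=\Sh_{SS}-\bm I$, $\bm A_j=\bm X_S^\T\bm X_j$ and $\bm B=n\bm\Delta\bm e=\sum_i(w_i\bm x_{iS}-\bm e)$. Lemma \ref{l3} and the bound $\E\|\bm B\|_2^2\le\kappa n(s+1)$ give
\begin{equation}\label{DB}
\|\bm\Delta\|=O_p\big(\sqrt{\bar s/n}\,\log n\big)=o_p(1),\qquad\|\bm B\|_2=O_p(\sqrt{ns}).
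\end{equation}
From $\Sh_{SS}^{-1}\bm e=\bm e-\Sh_{SS}^{-1}\bm B/n$ we get
\begin{equation}\label{exact}
R_j=\frac{\sqrt s}nW_j-\frac{\sqrt s}{n^2}\bm A_j^\T\Sh_{SS}^{-1}\bm B .
\end{equation}
A part of $\bm A_j$ whose norm is $o_p(n^{3/2}/s)$ contributes $o_p(1)$ to the last term. Split $\bm A_j=\bm A_j'+\bm A_j''$ according to $x_j=x_j'+x_j''$. All bounds below are uniform in $j\notin S$.

\emph{The excursions.} By \eqref{budget}, w.h.p.\ all $t_j\le2L$. If $J_j(0)$ is non-empty, then $D\le u_0\le2L$. By \eqref{cover}, $J_j(0)$ is covered by $CL/D$ intervals of length $D$, and $\sum_i(x_{ij}'')^2\le CL^2$. By Lemma \ref{l3}, the sum of $\bm x_{iS}\bm x_{iS}^\T$ over each of these intervals has norm at most $C(D+\bar s\log^2n)$. Hence
$$\|\bm A_j''\|_2\le CL\sqrt{L+sL/\log n}.$$
By \eqref{scale}, this is both $O(n)$ and $o(n^{3/2}/s)$.

\emph{The bounded part.} Define the centered functions
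$$\bm a_j=x_j'\bm x_S1_G,\qquad\bm g=w\bm x_S1_G-\E(w\bm x_S1_G).$$
Both have Euclidean norm at most $C\sqrt s\log^3n$. W.h.p.\ $\bm A_j'=\sum_i\bm a_j(Z_i)$ and $\|\bm B-\sum_i\bm g(Z_i)\|_2\le1/n$. By passing to subsequences, we may treat two cases separately.

If $s<L^{4/3}$, then $\log n\lesssim\log L$. Apply \eqref{bern} to $\bm u^\T\bm a_j$ for all $j$ and all $\bm u$ in a $1/2$-net of the unit sphere with at most $5^s$ points. W.h.p.
$$\|\bm A_j'\|_2\le C\big\{\sqrt{n(s+L)}+\sqrt s\,(s+L)\log^3n\big\}.$$
This is $o(n^{3/2}/s)$ because $n\gtrsim sL$, and it is $O(n)$ because $n\gtrsim\sqrt sL^{3/2}$. So \eqref{expand} holds with $c_j=0$.

If $s\ge L^{4/3}$, apply Lemma \ref{l4} to $\bm a_j$ and $\bm a_j\pm\bm g$. Its moment condition follows from the moments of products of two Gaussian variables. A union bound and polarization give
$$\|\bm A_j'\|_2=O_p(\sqrt{ns}),\qquad \langle\bm A_j',\bm B\rangle=n\Gamma(\bm a_j,\bm g)+o_p(ns).$$
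By \eqref{DB}, \eqref{exact} and $s^{3/2}\lesssim n$, the expansion \eqref{expand} holds with
\begin{equation}\label{cj}
c_j=\Gamma(\bm a_j,\bm g)/s .
\end{equation}
The coordinates of $\bm x$ are independent and $x_j'$ is centered. Thus the functions $\bm a_j$, $j\notin S$, and $\bm g$ are mutually orthogonal. Their squared $L_2$ norms are at most $s$ and $s+2$, respectively. By \eqref{gamma}, $\Gamma$ differs from $(\kappa+\kappa^{-1})/2$ times the inner product by a symmetric form of norm at most $(\kappa-\kappa^{-1})/2=\nu$. Bessel's inequality now gives
$$\sum_{j\notin S}\Gamma(\bm a_j,\bm g)^2\le\nu^2s(s+2).$$
Since $s\to\infty$ in this case, $\sum_jc_j^2\le\nu^2+o(1)$.

\emph{The bounds \eqref{side}.} The first two have been proved. For the third, write
$$\Sh_{SS}^{-1}\sg=\sg-\frac{\sqrt s}n\bm B+\frac{\sqrt s}n\bm\Delta\Sh_{SS}^{-1}\bm B .$$
By \eqref{bern}, $\|\bm B\|_\infty=O_p(\sqrt{n\log n}+\sqrt s\log^4n)$, so the middle term is $o_p(1)$ in sup norm. By \eqref{DB}, the last term has Euclidean norm $O_p(s\sqrt{\bar s}\log n/n)=O_p(\log n)$. For the fourth bound, w.h.p.
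$$\max_i|\bm x_{iS}^\T\Sh_{SS}^{-1}\bm e|\le\log n+C\sqrt{\bar s}\,\|\bm B\|_2/n=O_p(n^{1/6}).\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
We use the matrix Freedman inequality \citep{tropp}. Let $\bm M$ be a sum of symmetric $s\times s$ martingale differences of norm at most $H$, with predictable quadratic variation $\bm V$. Then
$$\P(\|\bm M\|\ge y,\ \|\bm V\|\le v)\le2s\exp\Big(-\frac{y^2/2}{v+Hy/3}\Big).$$

Let $\bm Y=\bm x_S\bm x_S^\T1_G$. Then $\|\E\bm Y-\bm I\|\le1/n$ and $\|\E\bm Y^2\|\le C_0\bar s$. Take $k=\lceil C\log n\rceil$ with $C$ large. Apply Assumption \ref{a1} entrywise, and then Chebyshev's inequality in the Frobenius norm. W.h.p., for all $1\le i\le n$,
$$\|(P^k\bm Y)(Z_{i-k})-\E\bm Y\|\le1/n,\qquad\|(P^k\bm Y^2)(Z_{i-k})-\E\bm Y^2\|\le1 .$$
Along each residue class modulo $k$, the matrices $\bm Y(Z_i)-(P^k\bm Y)(Z_{i-k})$ are martingale differences of norm at most $C_0\bar s$. On the event above, their predictable variation over $J$ has norm at most $C\bar s(|J|/k+1)$. By a union bound over intervals and classes, w.h.p.\ each class sum has norm at most
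$$C\big\{\sqrt{\bar s(|J|/k+1)\log n}+\bar s\log n\big\}.$$
Adding the $k$ classes proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
We linearize the squared norm by a Gaussian integral and clip the resulting scalar functions. For the upper tail, this is close to the smoothing argument of \citet{cg}. For the lower tail, we use an imaginary exponent.

Let $m=L\log n$, $a=m/s$, $\theta=\sqrt{a/n}$ and $U=H\sqrt m\log n$. From $s\ge L^{4/3}$ and \eqref{scale} we have $a\to0$ and $L\lesssim n^{3/7}$. Hence $\theta U=C_1m\log^4n/\sqrt n\to0$. Let $\bm\Omega$ be the matrix with entries $\Gamma(F_k,F_l)$, so that $\bm 0\preceq\bm\Omega\preceq C\bm I$. Put $\bm v=\theta\sum_i\bm F(Z_i)$. We must bound the probability that $\big|\|\bm v\|_2^2-a\tr\bm\Omega\big|>\epsilon m$.

For $\bm\xi$ in the ball $\mathcal B=\{\|\bm\xi\|_2\le3\sqrt s\}$, let $h_{\bm\xi}=\theta\,\psi_U(\bm\xi^\T\bm F)$. The moment condition gives exponential tails at scale $C\sqrt s$, so $\|h_{\bm\xi}-\theta\bm\xi^\T\bm F\|_{L_2}\le n^{-2}$. Center $h_{\bm\xi}$ and apply Lemma \ref{l1}. For $z\in\{1,\sqrt{-1}\}$, uniformly on $\mathcal B$,
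$$\Big|\E e^{z\sum_ih_{\bm\xi}(Z_i)}\Big|\le\exp\{z^2a\,\bm\xi^\T\bm\Omega\bm\xi/2+o(m)\}.$$
Now let $\bm\xi\sim N(\bm0,\bm I_s)$ be independent of the chain. Since $a^2s=o(m)$,
\begin{equation}\label{gauss}
\Big|\E\Big\{1_{\mathcal B}(\bm\xi)\,e^{z\sum_ih_{\bm\xi}(Z_i)}\Big\}\Big|\le e^{o(m)}\det(\bm I-z^2a\bm\Omega)^{-1/2}=\exp\{z^2a\tr\bm\Omega/2+o(m)\}.
\end{equation}
Given the chain, consider the symmetric set
$$\mathcal K=\Big\{\bm\xi:\ \|\bm\xi\|_2\le2\sqrt s,\ \max_i|\bm\xi^\T\bm F(Z_i)|\le U/2\Big\}.$$
Its complement has Gaussian measure at most $p_n=e^{-s/2}+2ne^{-m\log^2n/8}$, and $m^{-1}\log p_n\to-\infty$. On $\mathcal K$ we have $\sum_ih_{\bm\xi}(Z_i)=\bm\xi^\T\bm v$.

Take $z=\sqrt{-1}$. Given the chain, the integral over $\bm\xi$ in \eqref{gauss} is within $2p_n$ of $e^{-\|\bm v\|_2^2/2}$. As $a\tr\bm\Omega=O(m)$, it follows that $\E e^{-\|\bm v\|_2^2/2}\le\exp\{-a\tr\bm\Omega/2+o(m)\}$. Thus
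$$\P(\|\bm v\|_2^2\le a\tr\bm\Omega-\epsilon m)\le e^{-\epsilon m/2+o(m)}.$$

Take $z=1$ and $r=(a\tr\bm\Omega+\epsilon m)^{1/2}=O(\sqrt m)$. On the event $\|\bm v\|_2\ge r$, put $\bm v_0=r\bm v/\|\bm v\|_2$. For large $n$ we have $r\le\sqrt s$ and $rH\le U/2$. So $\bm v_0+\mathcal K$ lies in $\mathcal B$, and no clipping occurs on it. The integral over $\bm\xi$ in \eqref{gauss} is then at least
$$\E_{\bm\xi}\big\{1_{\bm v_0+\mathcal K}\,e^{\bm\xi^\T\bm v}\big\}
=e^{\bm v_0^\T\bm v-r^2/2}\,\E_{\bm\xi}\big\{1_{\mathcal K}\,e^{\bm\xi^\T(\bm v-\bm v_0)}\big\}\ge(1-p_n)e^{r^2/2},$$
by the symmetry of $\mathcal K$. Hence $\P(\|\bm v\|_2\ge r)\le e^{-\epsilon m/2+o(m)}$. Both tails are $o(d^{-2})$, because $m/L\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{p3}}

We give one construction for each term in the maximum defining $\Theta$, and use for each $n$ the one with the larger term. A \emph{sticky chain} keeps its state with probability $\gamma$, and otherwise draws a fresh state from the invariant law. This is the extremal chain of \citet{lp}, and it satisfies Assumption \ref{a1}. A product of independent chains satisfying Assumption \ref{a1} also satisfies it. To see this, split each tensor factor into constants and centered functions.

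\begin{proof}[The case $\nu s\ge\Psi$, and the autoregression]
Here $n\asymp s^{3/2}$ and $s\gtrsim L^2$, so \eqref{cj} applies. Fix $j\notin S$. Let $\bm U$ be the orthogonal involution of $\R^d$ that exchanges $\bm e$, extended by zero outside $S$, with the $j$th basis vector, and fixes their orthogonal complement. The state of the chain is $\bm x\sim N(\bm0,\bm I_d)$. With probability $\gamma$ it moves to $\bm U\bm x$, and otherwise it is drawn afresh. Then $Pf=\gamma f\circ\bm U$ for centered $f$, so Assumptions \ref{a1}--\ref{a2} hold.

The functions $\bm a_j$ and $\bm g$ are within $o(1)$ in $L_2$ of $\bm a=x_j\bm x_S$ and $\bm g_0=w\bm x_S-\bm e$. We have $\E(\bm a^\T\bm g_0)=0$, and
$$\bm g_0\circ\bm U=x_j(\bm x_S-w\bm e+x_j\bm e)-\bm e,\qquad\E\{\bm a^\T(\bm g_0\circ\bm U)\}=s-1 .$$
Therefore
$$\Gamma(\bm a,\bm g_0)=2(s-1)\sum_{k\text{ odd}}\gamma^k=\nu(s-1),$$
and $c_j\to\nu$. Since $W_j=O_p(\sqrt n)$, \eqref{expand} gives $|R_j|=\nu s^{3/2}/n+o_p(1)=\Theta+o_p(1)$.

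If $s/L^2\to\infty$, then $\nu s\ge\Psi$ for large $n$. Consider the stationary autoregression
$$\bm x_{i+1}=\gamma\bm U\bm x_i+\sqrt{1-\gamma^2}\,\bm\zeta_{i+1}$$
with independent standard Gaussian innovations. Its operator is the Ornstein--Uhlenbeck operator composed with $\bm U$, so $\|P-\Pi\|=\gamma$. On centered quadratic forms, $Pf=\gamma^2f\circ\bm U$. The same calculation gives $c_j\to2\gamma^2/(1-\gamma^4)=\nu/(\gamma+1/\gamma)$.
\end{proof}

\begin{proof}[The case $\Psi>\nu s$]
Here $s\lesssim L^2$, so $d-s\ge d/2$ for large $n$. Let $t^\star$ attain the maximum in \eqref{theta}, and define $t,z\ge0$ by
$$t=(1-L^{-1/2})\,t^\star,\qquad z^2/2=(1-L^{-1/2})(L-t^\star).$$

\emph{A ramp chain.} Put $\gamma_1=\gamma-1/n$, $\mu_1=\log(1/\gamma_1)$ and $r=\lfloor(t-\log^2n)/(2\mu_1)\rfloor$. The chain $V$ has a ground state $*$ and ramp states $-r,\dots,r$. If $t<\log^2n$, it has only the ground state. Give the ramp state $k$ the mass
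$$p_k=\exp(-t+2\mu_1|k|).$$
The total mass of the ramp is $p\le Ce^{-\log^2n}$. Define the law of two consecutive states by
$$\P(V_0=k,\ V_1=k+1)=\min\{p_k,p_{k+1}\}=\gamma_1\sqrt{p_kp_{k+1}},\qquad-r\le k<r.$$
All remaining mass leaving a ramp state goes to $*$, and all remaining mass entering it comes from $*$. The rest stays at $*$. This defines a stationary chain.

Let $f,g$ be centered with unit $L_2$ norm. Then $|f(*)|$ and $|g(*)|$ are at most $2\sqrt p$. By Cauchy--Schwarz, transitions within the ramp contribute at most $\gamma_1$ to $\E f(V_0)g(V_1)$, and the others contribute at most $4\sqrt p$. So $V$ satisfies Assumption \ref{a1} for large $n$.

Let $\mathcal E$ be the event that $V$ runs through $-r,\dots,r$ at times $1,\dots,2r+1$ and is at $*$ at all later times up to $n$. The passage has probability $p_{-r}\gamma_1^{2r}=e^{-t}$, and $np\to0$. Thus $\P(\mathcal E)\ge e^{-t}/2$. If there is no ramp, $\mathcal E$ is the sure event.

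\emph{The design.} Run a single sticky chain on $(\bm x_S,(U_j)_{j\notin S})$. Under its invariant law, $\bm x_S\sim N(\bm0,\bm I_s)$ and the $U_j$ are uniform on $(0,1)$, all independent. Independently, run independent copies $V_j$ of $V$ for $j\notin S$.

Divide $(0,1)$ into consecutive intervals whose lengths are the masses of the states $0,1,-1,\dots,r,-r,*$, in this order. Let $U_j'$ be the point at relative position $U_j$ in the interval of $V_j$. With $\bar\Phi$ the standard normal upper tail function, set
$$\xi_j=\bar\Phi^{-1}(U_j'),\qquad x_j=\sign(w)\,\xi_j .$$
At a fixed time the $\xi_j$ are independent standard Gaussians, independent of $\bm x_S$. Hence Assumptions \ref{a1}--\ref{a2} hold, and $W_j=\sum_i|w_i|\xi_{ij}$. We condition on the refresh times of the sticky chain and on $\bm X_S$. The inactive columns are then independent and identically distributed.

\emph{Contribution of the ramp.} In state $k$, uniformly in $k$,
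$$\xi_j\ge\bar\Phi^{-1}(Cp_k)\ge(1-o(1))\sqrt{2(t-2\mu_1|k|)}.$$
The sum $\sum_{|k|\le r}|w_{k+r+1}|\sqrt{2(t-2\mu_1|k|)}$ has variance $O(L^2)$ and mean
$$\sqrt{\frac2\pi}\cdot\frac{2\sqrt2}{3\mu_1}\,t^{3/2}+O(\sqrt L+\log^3n).$$
So every column for which $\mathcal E$ occurs receives at least $bt^{3/2}-o_p(\Psi)$ from the ramp, whatever its uniforms are. This also holds when there is no ramp, since then $t^{3/2}=o(\Psi)$.

\emph{Contribution of the remaining times.} On $\mathcal E$ this equals $\sum_lq_l\zeta_l$. Here $l$ indexes the runs between refreshes, and $q_l$ is the sum of $|w_i|$ over the part of run $l$ that comes after the ramp. The $\zeta_l$ are independent standard Gaussians conditioned to lie below $\bar\Phi^{-1}(p)\ge\log n$. A run length $\ell$ is geometric, with $\E\ell^2/\E\ell=\kappa$. Since $r=o(n)$, the law of large numbers gives $\|\bm q\|_2^2=(1+o_p(1))\kappa n$. Also $\|\bm q\|_\infty\le\log^3n$ w.h.p.

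For unconditioned Gaussians, $\bm q^\T\bm\zeta/\|\bm q\|_2$ lies in $[z,z+1]$ with probability at least $ce^{-z^2/2}/\sqrt L$. Given any such value, each $\zeta_l$ is Gaussian with variance at most one and mean at most $(z+1)\|\bm q\|_\infty/\|\bm q\|_2=o(1)$. All of them then lie below $\log n$ with probability at least $1/2$. On this region the conditioned density is at least the unconditioned one.

It follows that, w.h.p.\ over the conditioning, each inactive column independently satisfies
$$W_j\ge z\sqrt{\kappa n}+bt^{3/2}-o_p(\Psi)=(1-o_p(1))\Psi$$
with conditional probability at least
$$\frac{c\,e^{-t-z^2/2}}{\sqrt L}=\frac{c\,e^{\sqrt L}}{d\sqrt L}.$$
The $o_p$ terms depend only on the conditioning. Since $d-s\ge d/2$, some column satisfies the inequality w.h.p. By symmetry all $c_j$ are equal, so they are $O(d^{-1/2})$. Now \eqref{expand} gives $\max_jR_j\ge\sqrt s\,\Psi/n-o_p(1)$.
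\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

As in \citet{lm}, we show that spiky columns reproduce the active ones at a smaller $\ell_1$ cost.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\bm X_S$ have independent standard Gaussian entries. For $j\notin S$, let $x_{ij}=\omega_{ij}|\xi_{ij}|$. Here $(\xi_{ij})_i$ are independent sticky chains with invariant law $N(0,1)$, and the $\omega_{ij}$ are independent random signs. This product chain satisfies Assumptions \ref{a1}--\ref{a2}. Put
$$c_1=\frac1{4\log(2/\gamma)},\qquad c_\gamma=\frac{c_1}{50},\qquad\ell=\min\{n,\lfloor c_1L\rfloor\},\qquad\rho=\frac{\ell\sqrt L}{8n}.$$
The hypothesis gives $\rho>3\sqrt{\log n}$ for large $n$.

Fix $\bm u\in\R^n$ with $\|\bm u\|_1=1$. Some interval $J$ of at most $\ell$ times has $\|\bm u_J\|_1\ge\ell/(2n)$. Consider the event that $|\xi_{ij}|\ge\sqrt L/2$ throughout $J$, that $\omega_{ij}u_i\ge0$ throughout $J$, and that $\sum_{i\notin J}u_ix_{ij}\ge0$. For large $n$ its probability is at least
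$$\bar\Phi(\sqrt L/2)\,(\gamma/2)^\ell\ge d^{-1/2},$$
and it implies $\bm u^\T\bm X_j\ge2\rho$. These events are independent over $j\notin S$.

Take an $\ell/(24n)$-net of the unit $\ell_1$-sphere with at most $(72n)^n$ points. Since $(72n)^n\exp\{-(d-s)d^{-1/2}\}\to0$, w.h.p.\ every point of the net has such a column. Also $\max_{i,j}|x_{ij}|\le3\sqrt L$ w.h.p. Hence
$$\max_{j\notin S}|\bm u^\T\bm X_j|\ge\rho\|\bm u\|_1\qquad\text{for all }\bm u\in\R^n .$$
By separation, the convex hull of $\{\pm\bm X_j:j\notin S\}$ contains $[-\rho,\rho]^n$.

W.h.p.\ all entries of $\bm X_S$ are at most $3\sqrt{\log n}<\rho$ in absolute value. Each active column is then a combination of inactive columns whose coefficients have $\ell_1$-norm below one. If $\beta_k\ne0$ for some $k\in S$, substituting this combination for $\bm X_k$ leaves $\bm X\bm\beta$ unchanged and strictly lowers $\|\bm\beta\|_1$. Such a $\bm\beta$ cannot minimize \eqref{ahr}.
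\end{proof}

\section{Discussion}\label{sec6}

The factor $\kappa=(1+\gamma)/(1-\gamma)$ is the largest variance inflation that a spectral gap allows. It is the exact price of dependence when Gaussian fluctuations decide the outcome, and for sign recovery this happens precisely in the window \eqref{window}. The window is wide: as $\kappa\mu\ge2$, it contains $0.06\log d\le s\le16\log^2d$ for every $\gamma$. Outside it, the threshold is raised by a long excursion or by a second-order bias, and variance inflation describes neither.

Our lower bounds concern the estimator \eqref{ahr} and are not minimax bounds. They are worst-case statements, in which the chain may depend on the signs of $\bm\beta^\star$. We expect that clipping the covariates removes the first regime of \eqref{regimes}, and that thresholding the Lasso removes the third. We have not proved either statement, and we have not optimized the signal strength in Assumption \ref{a4}.

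Several questions remain. The chains that attain the second and third constants in \eqref{regimes} are reversible, but the ramp chain is not, and we do not know the first constant for reversible chains. Our proofs keep $\gamma$ fixed, the covariance equal to the identity, and $\bm f$ constant in time. The sharp threshold is also open for small $\tau$, where AHR behaves like penalized median regression.

\end{document}
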